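\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large On optimal estimation of the missing mass and the normalizing constant from weighted samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each draw from a discrete population comes with its probability, multiplied by an unknown constant $Z$. How well can we estimate the mass of the unseen types or, equivalently, the normalizing constant $Z$? We answer this question for every population, with no assumption on its size or its tail. We construct distribution-free confidence bounds that hold at all sample sizes simultaneously. We then show that the number of draws needed to certify $Z$ within a factor $e^{\eps}$, with error probability $\delta$, has a sharp threshold as $\eps,\delta\to0$. The threshold is the solution of $v(n)=\eps^2/\{2\log(1/\delta)\}$, for an explicit function $v$ of the population, whenever this solution is much larger than $\log(1/\delta)/\eps$. Our bounds attain the threshold. No valid procedure beats it at any population, even if it is given all the weights and is uncertain only about which types are absent. In all regimes, a single stopping rule is optimal at every population up to an absolute constant. For regularly varying tails we find the exact efficiency bound for the missing mass under multiplicative loss. The Good--Turing estimator, which ignores the weights, is at least $77\%$ efficient.
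\end{abstract}

\section{Introduction}

A sample from a discrete population misses some types, and it gives only noisy versions of the probabilities of the others. If this noise were removed, how well could we estimate the mass of the types that were missed? Let $X_1,X_2,\ldots$ be independent draws from $P=\sum_jp_j\delta_{\theta_j}$. Let $S_n$ be the set of types among the first $n$ draws, and let $K_n=|S_n|$. The missing mass is
\[
M_n=\sum_{j\notin S_n}p_j .
\]
The Good--Turing estimator (Good \cite{Goo53}) is the fraction of draws whose type occurs once. Under the multiplicative loss $|\hat M_n/M_n-1|$ it is consistent for regularly varying $P$ (Ohannessian and Dahleh \cite{Oha12}, Ben-Hamou et al.\ \cite{Ben17}), while no estimator is consistent for all $P$ (Mossel and Ohannessian \cite{Mos15}). Ayed et al.\ \cite{Aye18} reproved the latter result with a Dirichlet prior. With a stable prior, they showed that the rate $n^{-\alpha/2}$ cannot be improved for power laws of index $\alpha$. Favaro and Naulet \cite{Fav23} later proved minimax rate optimality of the Good--Turing estimator under a second-order tail condition. Yi and You \cite{Yi26} proved that it attains the minimax constant for squared error. These optimality results concern the worst member of a class of distributions.

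Our starting point is a feature of the argument of Ayed et al.\ \cite{Aye18}. Under both of their priors, the missing mass and the probabilities of the observed types have a joint Dirichlet posterior. Hence $M_n$ is independent of the ratios of those probabilities, and the Bayes risks would not change if the ratios were disclosed. This leads to the following model. A \emph{population} $w$ assigns weights $w_j>0$ to finitely or countably many types in $[0,1]$, with $Z=Z(w)=\sum_jw_j<\infty$ and $p_j=w_j/Z$. Each draw reveals a type and its weight. If $W_n=\sum_{j\in S_n}w_j$, then
\begin{equation}\label{link}
Z=W_n/(1-M_n).
\end{equation}
Estimating the missing mass is now the same problem as estimating the normalizing constant.

This problem arises when a marginal likelihood or a partition function has to be recovered from draws on a discrete space (Clyde and Ghosh \cite{Cly12}). Braams \cite{Bra26} studies this model and derives Rao--Blackwellized estimators. Sampling without replacement is treated by Andreatta and Kaufman \cite{And86} and Bickel et al.\ \cite{Bic92}. With equal weights, it is the classical problem of estimating a population size from repeats (Darroch \cite{Dar58}, Darling and Robbins \cite{Dar67}, Harris \cite{Har68}). In computer science it is called sum estimation by proportional sampling (Motwani et al.\ \cite{Mot07}). Beretta and T\v{e}tek \cite{Ber22} showed that, at constant confidence, the worst population with $d$ types requires $\Theta(\sqrt d/\eps)$ draws for relative accuracy $\eps$.

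We determine the difficulty of each individual population, including the leading constant. It is governed by
\begin{equation}\label{v}
v(t)=\frac{b(t)}{t\{1-b(t)\}},\qquad b(t)=\sum_jp_j\,\frac{tp_j}{e^{tp_j}-1},\qquad t>0 .
\end{equation}
The same formula applies when almost no draw is a repeat, when almost every draw is a repeat, and everywhere in between. The upper bound comes from testing whether the observed set of types looks like the outcome of $n$ draws rather than $n\pm k$ draws. The lower bound is Bayesian, as in \cite{Aye18}, but our prior deletes types from the given population. The conclusion therefore holds at that population itself.

Section \ref{main} states the results and Section \ref{disc} discusses their limits. Proofs are in Section \ref{proofs}, and two technical lemmas are in Section \ref{app}. We use the following notation:
\begin{itemize}
\item $\phi(x)=x/(e^x-1)$ and $\psi(x)=x/(1-e^{-x})=x+\phi(x)$, with $\phi(0)=\psi(0)=1$;
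\item $m(t)=\sum_jp_je^{-tp_j}$ is the expected missing mass after a Poisson number of draws with mean $t$;
\item $\PP_w$ and $\EE_w$ refer to sampling from $w$, and the subscript is omitted when clear;
\item a \emph{subpopulation} of $w$ is obtained by deleting finitely many types, possibly none but not all, and keeping the other weights;
\item $c$ and $C$ are positive absolute constants whose values may change, and $\Phi$ is the standard normal distribution function.
\end{itemize}

\section{Main results}\label{main}

Estimators may use the weights of the observed types. The impossibility theorem survives this extra information, by a small change in the proof of Ayed et al.\ \cite{Aye18}.

\begin{proposition}\label{imposs}
For every sequence of estimators $\hat M_n$ and every $\eps\in(0,1)$, there is a population with $\limsup_n\PP(|\hat M_n/M_n-1|>\eps)\ge(1-\eps)/(1+\eps)$.
\end{proposition}

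The attainable accuracy thus depends on the population. We look for a procedure that is valid for all populations and as accurate as possible at each one.

\subsection{Distribution-free confidence bounds}

For a finite nonempty set $A$ of types, define $F_i(A)$ by
\[
\prod_{j\in A}(e^{w_jx}-1)=\sum_{i\ge0}F_i(A)\frac{x^i}{i!},
\]
and put $F_i(A)=0$ for $i<0$. Note that $F_i(A)>0$ exactly when $i\ge|A|$. The numbers $F_i(S_n)$ are computed from the data by multiplying truncated power series. For equal weights they reduce to Stirling numbers, whose ratios were used by Harris \cite{Har68}. For $\delta\in(0,1)$ and integers $n,k\ge1$, set
\[
Z^-_{n,k}=\left(\frac{\delta F_{n+k}(S_n)}{F_n(S_n)}\right)^{1/k},\qquad
Z^+_{n,k}=\left(\frac{F_n(S_n)}{\delta F_{n-k}(S_n)}\right)^{1/k}\in(0,\infty].
\]
By \eqref{link}, bounds for $Z$ give bounds for $M_n$.

\begin{theorem}\label{valid}
The following hold for every population.
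\begin{enumerate}
\item[(i)] For each $k$, $\ \PP(\sup_nZ^-_{n,k}>Z)\le\delta$ and $\PP(\inf_nZ^+_{n,k}<Z)\le\delta$.
\item[(ii)] For each $n$, $\ \PP(\sup_kZ^-_{n,k}>Z)\le\delta$ and $\PP(\inf_kZ^+_{n,k}<Z)\le\delta$.
\end{enumerate}
\end{theorem}

Part (i) allows sampling to stop at any time. Part (ii) says that at a fixed sample size the best $k$ can be chosen from the data, with no correction to $\delta$.

\subsection{Optimality at every population}

The function $tv(t)$ is decreasing, and $v$ decreases continuously from $\infty$ to $0$. Given $\eps,\delta\in(0,1)$, define $L$, $k$, $v_*$ and $N$ by
\begin{equation}\label{N}
L=\log(1/\delta),\qquad k=\lceil2L/\eps\rceil,\qquad v(N)=v_*=\frac{\eps^2}{2L}.
\end{equation}
Only $N$ depends on the population. The next theorem is our main result.

\begin{theorem}\label{threshold}
For every $\eta\in(0,1/2)$ there is a constant $C_\eta$, depending only on $\eta$, such that the following hold for every population $w$ whenever $\eps\le1/C_\eta$ and $L\ge C_\eta$.
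\begin{enumerate}
\item[(i)] If $n\ge(1+\eta)N+C_\eta k$, then
\[
\PP_w\big(Z^-_{n,k}\ge e^{-\eps}Z\ \text{ and }\ Z^+_{n,k}\le e^{\eps}Z\big)\ge1-\eta .
\]
\item[(ii)] Suppose that $N\ge C_\eta k$ and $n\le(1-\eta)N$. Let $T$ be a possibly randomized statistic of $n$ draws such that $\PP_{w'}(T>Z(w'))\le\delta$ for every subpopulation $w'$ of $w$. Then
\[
\PP_w(T\ge e^{-\eps}Z)\le\eta .
\]
\end{enumerate}
\end{theorem}

The statistic in (ii) may be designed for $w$, with full knowledge of its types and weights. It only has to remain valid if some of the types are absent. Part (ii) also applies to the classical model without weights, since a distribution-free lower confidence bound $M^-$ for $M_n$ gives the statistic $T=W_n/(1-M^-)$.

The threshold can be reached without knowing $N$. Call a sequential rule $(\tau',\hat Z')$ \emph{accurate} if, for every population, the stopping time $\tau'$ is almost surely finite and $\PP(|\log(\hat Z'/Z)|>\eps)\le2\delta$. Define
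\begin{equation}\label{rule}
\tau=\min\{n:Z^+_{n,k}\le e^{2\eps}Z^-_{n,k}\},\qquad \hat Z=(Z^-_{\tau,k}Z^+_{\tau,k})^{1/2}.
\end{equation}

\begin{theorem}\label{sequential}
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1/2)$ there is $C_\eta$ such that, if $\eps\le1/C_\eta$ and $L\ge C_\eta$, the rule \eqref{rule} is accurate and
\[
\EE_w\tau\le(1+\eta)N+C_\eta k\quad\text{for every population }w.
\]
\item[(ii)] There is an absolute constant $c>0$ such that, if $\eps,\delta\le c$, every accurate rule satisfies
\[
\EE_w\tau'\ge c(N+k)\quad\text{for every population }w.
\]
\end{enumerate}
\end{theorem}

The rule \eqref{rule} is therefore instance optimal: no accurate rule is faster by more than an absolute factor at even one population. Three examples show the range of $N$.

If there are at most $d$ types, then $\phi(x)\le1/(1+x/2)$ and Jensen's inequality give $b(t)\le1/\{1+t/(2d)\}$. Hence $v(t)\le2d/t^2$ and
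\[
N\le2\sqrt{d\log(1/\delta)}\,/\eps .
\]
The uniform population attains this bound asymptotically when $d\eps^2/L\to\infty$. This recovers the worst-case order of \cite{Ber22}, gives its dependence on $\delta$, and requires no knowledge of $d$. If $P$ is geometric, then $tb(t)$ is bounded and the cost is of order $L/\eps$. If $P$ is a power law of index $\alpha\in(0,1)$, then $N$ is of order $(L/\eps^2)^{1/(2-\alpha)}$, by \eqref{karlin} below.

\subsection{Efficiency under regularly varying $P$}

We return to point estimation under multiplicative loss. Assume that
\begin{equation}\label{rv}
\#\{j:p_j\ge x\}\sim x^{-\alpha}\ell(1/x)\quad\text{as }x\downarrow0,
\end{equation}
with $\alpha\in(0,1)$ and $\ell$ slowly varying. Let $\hat s\ge0$ be the unique solution of $\sum_{j\in S_n}\psi(\hat sw_j)=n$, and put
\[
\tilde M_n=1-\frac{\hat sW_n}{n}=\frac1n\sum_{j\in S_n}\phi(\hat sw_j).
\]
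The equation for $\hat s$ is a self-consistent Horvitz--Thompson equation, of a kind familiar from \cite{And86,Bic92,Bra26}. Our concern is its optimality. With $\zeta$ the Riemann zeta function, let
\[
e_n^2=\frac{(1-\alpha)\,\zeta(2-\alpha)}{\alpha\Gamma(1-\alpha)\,n^{\alpha}\ell(n)} .
\]

\begin{theorem}\label{efficient}
Let $w$ satisfy \eqref{rv} and fix $x>0$. Let $\mathcal N_n$ be the set of subpopulations $w'$ with $Z(w')\ge\{1-3x\sqrt{v(n)}\}Z(w)$.
\begin{enumerate}
\item[(i)] Under $w$, and under any sequence of populations in $\mathcal N_n$, the variable $(\tilde M_n/M_n-1)/e_n$ converges in distribution to a standard normal.
\item[(ii)] Every sequence of estimators $\hat M_n$ satisfies
\[
\liminf_n\ \sup_{w'\in\mathcal N_n}\ \max_{\pm}\ \PP_{w'}\big(\pm(\hat M_n/M_n-1)>xe_n\big)\ge\Phi(-x).
\]
\end{enumerate}
\end{theorem}

By (i), $\tilde M_n$ attains the bound in (ii). Part (ii) also covers estimators that ignore the weights. It shows that the factor $\ell(n)^{-1/2}$ in the Good--Turing rate, whose role was left open in \cite{Aye18}, is necessary in the local minimax sense.

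Finally, we measure what the weights are worth. The error of the Good--Turing estimator has asymptotic variance (Esty \cite{Est83})
\[
v^{GT}(n)=\frac1n\Big\{m(n)\{1-m(n)\}+\sum_jnp_j^2e^{-np_j}\Big\}.
\]
By \eqref{link}, the variance $v(n)$ for $\log Z$ corresponds to the variance $\{1-m(n)\}^2v(n)$ for $M_n$.

\begin{proposition}\label{gt}
Let $E_n=\{1-m(n)\}^2v(n)/v^{GT}(n)$. For every population, $E_n\ge1/2$ for all $n$, and
\[
\liminf_nE_n\ge\min_{x>0}\frac{\psi(x)}{1+x}=0.770\ldots
\]
Under \eqref{rv}, $E_n\to(1-\alpha)\zeta(2-\alpha)/(2-\alpha)$.
\end{proposition}

Esty \cite{Est86} made the corresponding comparison for equally likely types.

\section{Discussion}\label{disc}

Knowing the relative probabilities of the observed types does not remove the impossibility of distribution-free consistency. Nor does it change the rate for the missing mass under regular variation, where it reduces the Good--Turing variance by at most $23\%$. Most of the difficulty comes from not knowing which rare types exist. The weights do, however, make the likelihood of the observed set explicit up to the single constant $Z$. This is what allows a solution at every population.

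Three questions remain open. When $N$ is of order $k$ or smaller, we determine the sample size only up to an absolute constant. The sharp constant in Theorem \ref{threshold} concerns confidence bounds, and we have not found the best constant in Theorem \ref{sequential}(ii), where a rule designed for one population may bias its output. Finally, all our results assume independent draws. An extension to Markov chain output would be useful for Bayesian computation.

\section{Proofs}\label{proofs}

Our procedures are equivariant under a change of scale, and in a lower bound the scale of $w$ can be absorbed into the estimator. We therefore take $Z(w)=1$, except in Section \ref{sec:imposs}. Write $\lambda_j=np_j$ and $u_j=(1-p_j)^n$. We use the following facts throughout.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The functions $\phi$ and $\psi\phi$ decrease from $1$. The function $\psi$ is convex, and $\psi'$ increases from $1/2$ to $1$. Moreover $x\psi'=\psi(1-\phi)$, and
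\[
x/2\le\psi(x)-1\le x\psi'(x)\le x,\qquad x\phi(x)\le1,\qquad 1-\phi(x)\ge\min(x,1)/3 .
\]
\item[(b)] We have $0\le e^{-\lambda_j}-u_j\le p_j\lambda_je^{-\lambda_j}$, and the events $\{j\notin S_n\}$ are pairwise negatively correlated.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by calculus from $\psi(x)=(x/2)\{1+\coth(x/2)\}$, $\psi(x)\phi(x)=(x/2)^2/\sinh^2(x/2)$ and the series of $e^x$. For (b), use $1\ge(1-p)^ne^{np}\ge(1-p^2)^n\ge1-np^2$ and $1-p-p'\le(1-p)(1-p')$.
\end{proof}

\subsection{Proof of Proposition \ref{imposs}}\label{sec:imposs}

Let $P$ be a Dirichlet process whose base measure is the uniform law on $[0,1]$. Let $Z$ be an independent standard exponential variable, and put $w=ZP$. Given the sampled types, $M_n$ and the probabilities of the observed types are jointly Dirichlet. Hence $M_n\sim\mathrm{Beta}(1,n)$, independently of the ratios of those probabilities. The only remaining datum is $W_n=Z(1-M_n)$. The posterior density of $M_n$ is therefore proportional to
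\[
(1-x)^{n-2}\exp\{-W_n/(1-x)\},\qquad 0<x<1,
\]
which is nonincreasing for $n\ge2$. A nonincreasing density on $(0,\infty)$ gives mass at most $1-a/a'$ to $[a,a']$. So the posterior probability that $M_n\in[\hat M_n/(1+\eps),\hat M_n/(1-\eps)]$ is at most $2\eps/(1+\eps)$. Integrating over the data and applying the reverse Fatou lemma under the prior proves the claim. \qed

\subsection{Proof of Theorem \ref{valid}}

Let $\pi_i$ be the law of $S_i$, with $\pi_i=0$ for $i<0$. Summing the multinomial probabilities over positive counts gives $\pi_i(A)=F_i(A)/Z^i$. For an integer $i$ define
\[
\Lambda_{n,i}=\frac{\pi_{n+i}(S_n)}{\pi_n(S_n)},\qquad\text{so that}\quad\EE\Lambda_{n,i}\le1 .
\]
Then $Z^-_{n,k}/Z=(\delta\Lambda_{n,k})^{1/k}$ and $Z^+_{n,k}/Z=(\delta\Lambda_{n,-k})^{-1/k}$.

(i) The sequence $(S_n)$ is a time-homogeneous Markov chain. Call its kernel $\Pi$. For $n\ge2$,
\[
\EE(\Lambda_{n-1,i}\mid S_n,S_{n+1},\ldots)=\sum_{A:\,\pi_{n-1}(A)>0}\frac{\pi_{n-1+i}(A)\,\Pi(A,S_n)}{\pi_n(S_n)}\le\Lambda_{n,i}.
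\]
Thus $\Lambda_{n,i},\Lambda_{n-1,i},\ldots,\Lambda_{1,i}$ is a nonnegative supermartingale. By Ville's inequality its maximum exceeds $1/\delta$ with probability at most $\delta$. Let $n\to\infty$ and take $i=\pm k$. For other confidence sequences built from reversed martingales, see Manole and Ramdas \cite{Man23}.

(ii) The sequence $f_i(A)=F_i(A)/i!$ is log-concave in $i$, being a convolution of the log-concave sequences $(w_j^r/r!)_{r\ge1}$. Hence, for $j\notin A$,
\[
\frac{F_i(A\cup\{j\})}{F_i(A)}=\sum_{r\ge1}\frac{w_j^r}{r!}\,\frac{f_{i-r}(A)}{f_i(A)}
\]
is nondecreasing in $i\ge|A|$. It follows that, for $i<i'$, the ratio $\pi_{i'}(A)/\pi_i(A)$ is nondecreasing under inclusion among sets with $1\le|A|\le i$.

Let $\mathcal U_k$ consist of the finite nonempty $A$ such that $|A|>n$, or $\delta\pi_{n+i}(A)>\pi_n(A)$ for some $1\le i\le k$. This family is closed under adding types. Since $S_{n+k-1}\subseteq S_{n+k}$,
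\[
\pi_n(\mathcal U_k\setminus\mathcal U_{k-1})\le\delta\pi_{n+k}(\mathcal U_k\setminus\mathcal U_{k-1})\le\delta\{\pi_{n+k}(\mathcal U_k)-\pi_{n+k-1}(\mathcal U_{k-1})\}.
\]
We have $\pi_n(\mathcal U_0)=0$, and the sum over $k$ telescopes. So $\pi_n(\bigcup_k\mathcal U_k)\le\delta$, which is the first claim.

For the second claim and $k<n$, let $\mathcal D_k$ consist of the nonempty $A$ with $\delta\pi_{n-i}(A)>\pi_n(A)$ for some $1\le i\le k$. This family is closed under taking nonempty subsets. Hence
\[
\pi_n(\mathcal D_k\setminus\mathcal D_{k-1})\le\delta\{\pi_{n-k}(\mathcal D_k)-\pi_{n-k+1}(\mathcal D_{k-1})\},
\]
and the sum telescopes again. For $k\ge n$ we have $Z^+_{n,k}=\infty$. \qed

\medskip
The telescoping is that of the maximal inequality of Newman and Wright \cite{New82}. Ming et al.\ \cite{Min26} obtain a similar cost-free optimization for independent e-values.

\subsection{Proof of Theorem \ref{threshold}(i)}\label{sec:upper}

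Put $\kappa=\eta/10$ and $t=(1-\kappa)n$. Assume that $n\ge(1+8\kappa)N+C'k$, $\eps\le1/C'$ and $L\ge C'$, where $C'$ is sufficiently large in terms of $\kappa$. Define
\begin{equation}\label{mu}
\mu(s)=\sum_{j\in S_n}\psi(sp_j),\qquad\sigma^2(s)=s\mu'(s),\qquad\omega(s)=\mu(s)-\sigma^2(s)=\sum_{j\in S_n}(\psi\phi)(sp_j).
\end{equation}
The functions $\mu$ and $\sigma^2$ increase, and $\omega$ decreases.

Let $D(s)=s\{1-b(s)\}$ and
\[
d_n=\frac n{1+Nv_*},\qquad y_0=\sum_j(1-e^{-\lambda_j})\{\psi(\lambda_j)-1\},\qquad y_1=\frac{(N+k)v_*D(t)}{1-\kappa}.
\]
Since $t\ge N$, we have $b(t)\le Nv_*\{1-b(t)\}$. With Lemma \ref{basic} and $kv_*\ge\eps$, this gives
\[
D(t)\ge d_n/2,\qquad y_0\ge D(n)/2\ge d_n/2,\qquad y_1\ge\max\{nb(t),\,n\eps\}.
\]
Also $d_n\ge\frac12\min(n,1/v_*)\ge C'k/4$.

Consider the event $G_n$ on which
\begin{gather*}
n-K_n\ge(1-\kappa/4)y_0,\qquad\mu(n)-K_n\le(1+\kappa/4)y_0,\\
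\sigma^2(t)\ge(1-\kappa)D(t),\qquad\omega(t)\le(1+\kappa)y_1 .
\end{gather*}
Lemma \ref{chernoff} applies to all four statistics. The first two are centered at $y_0$. Because $1-e^{-tp}\le1-e^{-np}\le(n/t)(1-e^{-tp})$, the centering of $\sigma^2(t)$ is at least $D(t)$, and that of $\omega(t)$ is at most $nb(t)$. Hence
\begin{equation}\label{fail}
\PP(G_n^c)\le C\exp(-c\kappa^2d_n)+C\exp(-c\kappa^2n\eps).
\end{equation}
This is at most $\kappa$ when $C'$ is large.

On $G_n$ we have $n-K_n\ge2k$. By convexity of $\psi$,
\[
\mu(t)\le K_n+(1-\kappa)\{\mu(n)-K_n\}\le n-\kappa y_0/2\le n-k .
\]
In the notation of Lemma \ref{saddle}, $s_z\ge t$ for all $z\ge n-k$. Since $n-k\ge(1+8\kappa)(N+k)$, for these $z$ we obtain
\[
0\le-J''(z)\le\frac{\omega(t)}{(n-k)\sigma^2(t)}\le\frac{(1+\kappa)v_*}{(1-\kappa)^2(1+8\kappa)}\le(1-2\kappa)v_* .
\]
Lemma \ref{saddle} and Taylor's formula now give
\begin{equation}\label{taylor}
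|\log\Lambda_{n,i}-iJ'(n)|\le(1-2\kappa)\,i^2v_*/2+C,\qquad|i|\le k .
\end{equation}
As $k^2v_*/2\le L+2$, it follows that
\begin{equation}\label{atk}
|\log\Lambda_{n,\pm k}\mp kJ'(n)|\le(1-\kappa)L\quad\text{on }G_n .
\end{equation}

It remains to bound $J'(n)$. Let $i_0=\lceil v_*^{-1/2}\rceil\le k$. By Markov's inequality, both $\Lambda_{n,i_0}$ and $\Lambda_{n,-i_0}$ are at most $1/\kappa$ with probability at least $1-2\kappa$. If this happens on $G_n$, then \eqref{taylor} gives $i_0|J'(n)|\le\log(1/\kappa)+C$. Since $k/i_0\le C\sqrt L$, we get $k|J'(n)|\le\kappa L$. By \eqref{atk}, $\Lambda_{n,\pm k}\ge\delta$. Hence $Z^-_{n,k}\ge\delta^{2/k}\ge e^{-\eps}$ and $Z^+_{n,k}\le e^\eps$, with probability at least $1-3\kappa$. \qed

\subsection{A prior that deletes types}\label{sec:prior}

Fix a finite set $A$ of types, and numbers $q_j\in(0,1)$ and $\rho_j\in(0,1]$ for $j\in A$. We define two laws for a sample of size $n$ together with a set $\Delta\subseteq A$. Write $R=\sum_{j\in\Delta}p_j$.
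\begin{itemize}
\item Under $\QQ$, each $j\in A$ is put in $\Delta$ independently with probability $q_j$. The sample is then drawn from the population with $\Delta$ deleted, and is defined arbitrarily if $R=1$.
\item Under $\MM$, the sample is drawn from $w$. Each $j\in A\setminus S_n$ is then put in $\Delta$ independently with probability $\rho_j$.
\end{itemize}
Any randomization used by a statistic has the same independent law under both. Under $\MM$ we have $R<1$, the events $\{j\in\Delta\}$ are pairwise negatively correlated, and $V=\log(d\MM/d\QQ)$ is given by
\begin{equation}\label{density}
e^V=(1-R)^n\prod_{j\in A\cap S_n}\frac1{1-q_j}\ \prod_{j\in\Delta}\frac{\rho_j}{q_j}\ \prod_{j\in A\setminus(S_n\cup\Delta)}\frac{1-\rho_j}{1-q_j}.
\end{equation}

Our main choice depends on a parameter $t>1$:
\begin{equation}\label{choice}
a_j=\log\frac{e^{t\lambda_j}-1}{e^{\lambda_j}-1}=\int_1^t\frac{\psi(y\lambda_j)}y\,dy,\qquad\rho_j=1-e^{-a_j},\qquad q_j=\rho_je^{-\lambda_j}=1-\frac{1-e^{-\lambda_j}}{1-e^{-t\lambda_j}}.
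\end{equation}
We have $1-q_j\ge1/t$ and $dq_j/dt=(1-q_j)\phi(t\lambda_j)/t$. Also, $\psi(y\lambda)/y$ has derivative $-(\psi\phi)(y\lambda)/y^2\in[-1,0]$ for $y\ge1$. Therefore
\begin{gather}
(1-1/t)\phi(t\lambda_j)\le q_j\le\min\{1-1/t,\ (t-1)\phi(\lambda_j)\},\label{qb}\\
0\le(t-1)\psi(\lambda_j)-a_j\le(t-1)^2,\qquad0\le a_j-\log t\le(t-1)\lambda_j .\label{ab}
\end{gather}
Put
\[
r(t)=\sum_{j\in A}p_jq_j,\quad g(t)=n\Big(t-\frac1{1-r(t)}\Big),\quad Y=\sum_{j\in A\cap S_n}a_j,\quad\bar Y=\sum_{j\in A}a_j(1-e^{-\lambda_j}).
\]
The function $r$ increases from $r(1)=0$, and $g\ge0$ by \eqref{qb}. Formula \eqref{density} becomes
\[
V=n\log(1-R)+tnR+Y-(t-1)\sum_{j\in A}\lambda_j .
\]
Let $I(t)$ be this expression with $r(t)$ and $\bar Y$ in place of $R$ and $Y$. The derivative of $\bar Y-(t-1)\sum_A\lambda_j$ in $t$ is $-nr(t)$, so $I'=gr'$. By concavity in $R$,
\begin{equation}\label{V}
V\le I(t)+g(t)\{R-r(t)\}+Y-\bar Y,\qquad I(t)=\int_1^tg(y)r'(y)\,dy .
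\end{equation}
Finally, Lemma \ref{basic} and \eqref{ab} give, under $\MM$,
\begin{equation}\label{moments}
0\le r(t)-\EE R\le\frac1n,\qquad\Var R\le\sum_{j\in A}p_j^2q_j,\qquad0\le\EE Y-\bar Y\le t-1 .
\end{equation}

\subsection{Proof of Theorem \ref{threshold}(ii)}

Extra draws can be ignored, so take $n=\lfloor(1-\eta)N\rfloor\ge N/3$. Let $\kappa$ be a sufficiently small absolute multiple of $\eta$, put $\gamma=\kappa^3$, and take $C_\eta$ sufficiently large in terms of $\kappa$. The constants in $O(\cdot)$ are absolute in this proof. For any of the priors above, the event
\[
E=\{T\ge e^{-\eps},\ \eps\le R<1\}
\]
implies $T>1-R$. Hence $\QQ(E)\le\delta$.

Call $j$ \emph{heavy} if $p_j>\gamma\eps$. Let $h=\sum_{j\text{ heavy}}u_j$ be the expected number of unseen heavy types, and let $h_0=2/\gamma$.

\medskip\noindent\emph{Case 1: $h\ge h_0$.}
Let $A$ be the set of heavy types, and take $\rho_j=h_0/h$ and $q_j=\rho_ju_j$. With $H$ the binary entropy, \eqref{density} gives
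\[
\EE_\MM V=n\EE_\MM\log(1-R)+\sum_{j\in A}\{H(q_j)-u_jH(\rho_j)\}.
\]
Since $1-R\le\prod_{j\in\Delta}(1-p_j)$, the first term is at most $\sum_Aq_j\log u_j$. Since $z\log(1/z)\le H(z)\le z\log(1/z)+z$, the $j$th summand is at most $q_j-q_j\log u_j$. Thus $\EE_\MM V\le h_0$. The data processing inequality gives $\MM(E)L\le h_0+\log2$.

Under $\MM$, the size $|\Delta|$ has mean $h_0$ and variance at most $h_0$. So $|\Delta|\ge1/\gamma$, and hence $R\ge\eps$, with probability at least $1-2\gamma$. Therefore
\[
\PP_w(T\ge e^{-\eps})\le2\gamma+(h_0+\log2)/L\le\eta .
\]

\medskip\noindent\emph{Case 2: $h<h_0$.}
We first show that the heavy types can be ignored. If $p_j\le\eta/2$, then $u_j\ge e^{-np_j/(1-p_j)}\ge e^{-(1-\eta/2)Np_j}$. Since $z\phi(z)\le z(1+z)e^{-z}$, this gives $Np_j\phi(Np_j)\le C\eta^{-2}u_j$. There are at most $2/\eta$ other types. Hence
\[
N\sum_{j\text{ heavy}}p_j\phi(Np_j)\le C\eta^{-2}h_0+2/\eta<\kappa L .
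\]
Now $b(N)=Nv_*/(1+Nv_*)$ and $N\ge C_\eta k$. So $Nb(N)\ge L$, $N\{1-b(N)\}\ge L$ and $b(N)\ge C_\eta\eps/2$. We can therefore choose a finite set $A$, containing no heavy type, such that $\beta=\sum_Ap_j\phi(Np_j)$ satisfies
\begin{equation}\label{beta}
\beta\ge\frac{C_\eta\eps}4,\qquad\frac{1-\beta}\beta\le\frac{1+\kappa}{(1-\kappa)Nv_*}.
\end{equation}

Use the prior \eqref{choice} on $A$. For $1\le y\le1+\kappa$ we have $yn\le N$, so \eqref{qb} gives
\begin{equation}\label{rlow}
y-1\le y\,r(y)/\beta .
\end{equation}
By \eqref{beta} and \eqref{rlow}, there is $t\in(1,1+\kappa]$ with $r(t)=(1+2\kappa)\eps$. Fix this $t$. For $1\le y\le t$,
\[
g(y)=n\,\frac{y-1-yr(y)}{1-r(y)}\le\frac{ny\,r(y)}{1-r(y)}\cdot\frac{1-\beta}\beta\le\{1-\eta+O(\kappa)\}\frac{r(y)}{v_*}.
\]
It follows that
\begin{equation}\label{Ibound}
I(t)\le\{1-\eta+O(\kappa)\}L,\qquad g(t)\eps=O(L).
\end{equation}
By \eqref{moments}, $\Var R\le2\gamma\eps^2$ and $|\EE R-r(t)|\le\kappa\eps/2$. Hence
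\begin{equation}\label{Rconc}
\MM(|R-r(t)|>\kappa\eps)\le8\kappa .
\end{equation}

We claim that $\Var Y=O(L+\gamma L^2)$. Suppose first that $\beta\le1/2$. Then \eqref{beta} and \eqref{rlow} give $(t-1)n\eps=O(L)$, and so $a_j\le(t-1)(1+n\gamma\eps)\le1+O(\gamma L)$. Since $1-u_j\le2(1-e^{-\lambda_j})$, we have $a_j(1-u_j)\le2(t-1)\lambda_j$. Since $a_j\le(1+a_j)\rho_j$, we have $a_ju_j\le(1+a_j)q_j$. Negative correlation now yields
\[
\Var Y\le\sum_{j\in A}a_j^2u_j(1-u_j)\le2(t-1)n\,r(t)\,(1+\max_ja_j)=O(L+\gamma L^2).
\]

Suppose next that $\beta>1/2$. Let $Y_i$ be the value of $Y$ when the $i$th draw is omitted. The Efron--Stein inequality gives $\Var Y\le\sum_i\EE(Y-Y_i-\log t)^2$. Put $u_j'=(1-p_j)^{n-1}$, which is at most $2e^{-\lambda_j}$ for $j\in A$. By \eqref{ab},
\[
\Var Y\le n(t-1)^2\Big\{\sum_{j\notin A}p_j+\sum_{j\in A}p_j(\lambda_j^2u_j'+1-u_j')\Big\}.
\]
Here $\lambda_j^2u_j'+1-u_j'\le C\min(\lambda_j,1)\le C\{1-\phi(Np_j)\}$. Hence $\Var Y\le Cn(t-1)^2(1-\beta)$, which is $O(L)$ by \eqref{beta} and \eqref{rlow}. This proves the claim.

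By \eqref{moments} and Chebyshev's inequality, $Y-\bar Y\le\kappa L$ with probability $1-O(\kappa)$. Combine this with \eqref{V}, \eqref{Ibound} and \eqref{Rconc}. With $\MM$-probability $1-O(\kappa)$, we have both $R\ge\eps$ and $V\le(1-\eta/2)L$. Therefore
\[
\PP_w(T\ge e^{-\eps})\le O(\kappa)+e^{(1-\eta/2)L}\,\QQ(E)\le O(\kappa)+e^{-\eta L/2}\le\eta .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{sequential}}

(i) We use the notation of Section \ref{sec:upper}. On $G_n$, \eqref{atk} gives $\Lambda_{n,k}\Lambda_{n,-k}\ge\delta^2$. Then $Z^+_{n,k}/Z^-_{n,k}\le\delta^{-4/k}\le e^{2\eps}$, so $\tau\le n$. Summing \eqref{fail} over $n$,
\[
\EE\tau\le(1+8\kappa)N+C'k+1+C\kappa^{-2}(1+Nv_*+1/\eps).
\]
For large $C_\eta$ this is at most $(1+\eta)N+C_\eta k$. In particular $\tau$ is almost surely finite, and accuracy follows from Theorem \ref{valid}(i).

(ii) Add to $w$ one new type of weight $e^{3\eps}-1$. With probability $e^{-3\eps n}$ it is absent from the first $n$ draws, and conditionally on this the draws have their law under $w$. An output within a factor $e^\eps$ of $1$ is an error for the enlarged population. Thus
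\[
\PP_w(\tau'\le n)\le2\delta+2\delta e^{3\eps n}.
\]
Taking $n=\lfloor L/(6\eps)\rfloor$ gives $\EE_w\tau'\ge ck$. This proves the claim unless $N/k$ exceeds a large absolute constant.

In that case, let $N_2$ be defined by \eqref{N} with $(2\eps,2\delta)$ in place of $(\eps,\delta)$. Since $v(N_2)\le8v_*\le v(N/8)$, we have $N_2\ge N/8$. Put $n=\lfloor3N_2/4\rfloor$. Let $T=e^{-\eps}\hat Z'$ if $\tau'\le n$, and $T=0$ otherwise. For every population, $T>Z$ has probability at most $2\delta$. Theorem \ref{threshold}(ii), with parameters $(2\eps,2\delta)$ and $\eta=1/4$, gives $\PP_w(T\ge e^{-2\eps})\le1/4$. Hence $\PP_w(\tau'\le n)\le1/4+2\delta$ and $\EE_w\tau'\ge cN$. \qed

\subsection{Proof of Theorem \ref{efficient}}

In this proof the constants in $O(\cdot)$ may depend on $w$ and $x$. Under \eqref{rv}, as $t\to\infty$,
\[
\sum_j(1-e^{-tp_j})\sim\Gamma(1-\alpha)t^\alpha\ell(t),\qquad\sum_jp_j^ie^{-tp_j}\sim\alpha\Gamma(i-\alpha)t^{\alpha-i}\ell(t)\quad(i=1,2);
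\]
see Karlin \cite{Kar67} and Gnedin et al.\ \cite{Gne07}. Since $b(t)=\sum_{i\ge1}t\sum_jp_j^2e^{-itp_j}$, Potter's bounds \cite[Theorem 1.5.6]{Bin87} and dominated convergence give
\begin{equation}\label{karlin}
m(t)\sim\alpha\Gamma(1-\alpha)t^{\alpha-1}\ell(t),\qquad b(t)\sim(1-\alpha)\zeta(2-\alpha)\,m(t).
\end{equation}
Put $B=nb(n)$. Then $B\to\infty$, $B=o(n)$, $v(n)\sim B/n^2$ and $e_n\sim\sqrt{v(n)}/m(n)$. Also $\sum_j(1-e^{-\lambda_j})=O(B)$.

(i) First consider $w$ itself, and let $U_i=\sum_{j\in S_i}\psi(\lambda_j)-n$. If $\nu$ is an independent Poisson variable with mean $n$, then $U_\nu$ is a sum of independent centered terms. The $j$th term equals $\phi(\lambda_j)$ with probability $1-e^{-\lambda_j}$, and $-\lambda_j$ otherwise. The variances $\lambda_j\phi(\lambda_j)$ sum to $B$. The third absolute moments are at most $C(1-e^{-\lambda_j})$, so they sum to $O(B)$. By Lyapunov's theorem, $U_\nu/\sqrt B$ is asymptotically standard normal.

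The sequence $U_i$ is nondecreasing, and for $i\ge n/2$,
\[
\EE(U_{i+1}-U_i)\le\sum_jp_j(1+\lambda_j)e^{-\lambda_j/2}\le Cm(n/4)=O(B/n).
\]
As $\nu-n=O_P(\sqrt n)$, we get $U_\nu-U_n=O_P(B/\sqrt n)=o_P(\sqrt B)$. So $U_n/\sqrt B$ is also asymptotically standard normal.

With $\mu$ as in \eqref{mu}, we have $\mu(n)=n+U_n$ and $\mu(\hat s)=n$. Uniformly in $s\ge n/2$, $\mu'(s)\to1$ in probability, because each fixed type is eventually observed and $\psi'$ increases to $1$. Thus $n-\hat s=\{1+o_P(1)\}U_n$, and
\[
\tilde M_n-M_n=W_n(1-\hat s/n)=\{1+o_P(1)\}U_n/n .
\]
By Lemma \ref{basic}(b), $|\EE M_n-m(n)|\le1/n$ and $\Var M_n\le B/n^2$. Hence $M_n/m(n)\to1$ in probability, which proves the claim for $w$.

A population in $\mathcal N_n$ arises by deleting mass $O(\sqrt B/n)=o(m(n))$. The remaining probabilities are multiplied by a common factor $1+o(1)$. So $m(n)$ and $b(n)$ change by factors $1+o(1)$, all the $O(\cdot)$ bounds persist, and each fixed type is eventually retained. The same proof therefore applies along any sequence in $\mathcal N_n$.

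(ii) Fix $x_1\in(x,5x/4)$. Use the prior \eqref{choice}, with a finite $A$ whose complement has mass at most $n^{-2}$. By \eqref{qb} and \eqref{karlin}, $r(y)\sim(y-1)b(n)$ uniformly for $1<y\le1+o(1)$. We can thus choose $t$ such that $r=r(t)=2x_1\sqrt{v(n)}$, and then $t-1\sim2x_1/\sqrt B$. For $1<y\le t$ we have $g(y)\sim n(y-1)\sim nr(y)/b(n)$. Hence
\[
I(t)\to2x_1^2,\qquad g(t)\,r=O(1).
\]
By \eqref{qb} and \eqref{moments}, $\Var R\le(t-1)n^{-2}\sum_j\lambda_j^2\phi(\lambda_j)=O(\sqrt B/n^2)$. So $R/r\to1$ in $\MM$-probability.

Replace $a_j$ by $(t-1)\psi(\lambda_j)$ in $Y-\bar Y$. By \eqref{ab} and Lemma \ref{basic}(b), the resulting change has mean $O((t-1)^2)$ and variance $O((t-1)^4B)$, and both tend to zero. Also $S_n\subseteq A$ with probability tending to one. So \eqref{V} gives, under $\MM$,
\[
V\le2x_1^2+2x_1U_n/\sqrt B+o_P(1).
\]
For any sequence of events $E$, it follows that
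\begin{equation}\label{test}
\MM(E^c)+\QQ(E)\ge\EE_\MM\min(1,e^{-V})\ge2\Phi(-x_1)-o(1).
\end{equation}

Choose $\kappa\in(0,1/5)$ with $(1-2\kappa)x_1>x$, and let
\[
E=\{\hat M_n>1-W_n-r/2,\ |R/r-1|\le\kappa\}.
\]
Under $w$ the missing mass is $1-W_n$. Hence $\MM(E^c)\le\PP_w(\hat M_n/M_n-1<-xe_n)+o(1)$. On $E$, the subpopulation determined by $\Delta$ lies in $\mathcal N_n$. Its missing mass $M_n'$ satisfies $M_n'=1-W_n-(1-M_n')R$, so on $E$,
\[
\hat M_n-M_n'>\{2(1-\kappa)(1-M_n')-1\}\,x_1\sqrt{v(n)} .
\]
By the proof of (i), $M_n'/m(n)\to1$ in probability, uniformly over $\mathcal N_n$. Therefore $\QQ(E)\le\sup_{w'\in\mathcal N_n}\PP_{w'}(\hat M_n/M_n-1>xe_n)+o(1)$. Insert the two bounds in \eqref{test} and let $x_1\downarrow x$. \qed

\subsection{Proof of Proposition \ref{gt}}

Write $m=m(n)$ and $b=b(n)$. Convexity of $z\mapsto z/(1-z)$ gives
\[
(1-m)^2\frac b{1-b}\ge m(1-m)+b-m .
\]
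Since $\phi(x)-e^{-x}=e^{-x}\{\psi(x)-1\}\ge xe^{-x}/2$, the right side is at least $nv^{GT}(n)/2$. So $E_n\ge1/2$.

For a fixed population, $m\to0$ and $b\to0$. Hence
\[
E_n\sim\frac{\sum_jp_j\psi(\lambda_j)e^{-\lambda_j}}{\sum_jp_j(1+\lambda_j)e^{-\lambda_j}}\ge\min_{x>0}\frac{\psi(x)}{1+x}.
\]
The minimum is attained at the positive root of $e^x=1+x+x^2$. Under \eqref{rv} the denominator is asymptotic to $(2-\alpha)m$, and \eqref{karlin} gives the limit. \qed

\section{Appendix}\label{app}

\begin{lemma}\label{saddle}
Let $Z=1$, and let $\mu,\sigma^2,\omega$ be as in \eqref{mu}. For real $z>K_n$, define $s_z$ by $\mu(s_z)=z$, and put
\[
J(z)=\sum_{j\in S_n}\log(e^{s_zp_j}-1)+z\log(z/s_z)-z .
\]
Then $J''(z)=-\omega(s_z)/\{z\sigma^2(s_z)\}$. If $K_n<n$, then for all integers $i$ with $|i|\le(n-K_n)/2$,
\[
|\log\Lambda_{n,i}-J(n+i)+J(n)|\le C .
\]
\end{lemma}

\begin{proof}
Differentiation gives $J'(z)=\log(z/s_z)$ and $J''(z)=1/z-1/\sigma^2(s_z)$, which is the first claim.

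Let $z>K_n$ be an integer. Let $\xi$ be a sum of independent Poisson variables with parameters $s_zp_j$, $j\in S_n$, each conditioned to be positive. Its mass function $f$ is log-concave, with mean $z$ and variance $\sigma^2=\sigma^2(s_z)$. Moreover
\begin{equation}\label{coef}
F_z(S_n)=z!\,s_z^{-z}f(z)\prod_{j\in S_n}(e^{s_zp_j}-1).
\end{equation}
Lemma \ref{basic} gives $z-K_n\le\sigma^2\le2(z-K_n)$. By Bobkov et al.\ \cite[Theorem 1.1]{Bob22}, every log-concave mass function on the integers with variance $\sigma^2$ satisfies
\[
(1+12\sigma^2)^{-1/2}\le\max f\le2(1+4\sigma^2)^{-1/2}.
\]

We also have $f(z)\ge e^{-1}\max f$. To see this, suppose that $\max f=f(z+d)=e^{ad}f(z)$ with $d\ge1$ and $a>0$; a mode to the left of $z$ is treated symmetrically. Log-concavity gives $f(z+i)\ge e^{ai}f(z)$ for $0\le i\le d$, and $f(z-i)\le e^{-ai}f(z)$ for $i\ge0$. Since the mean is $z$,
\[
\frac{1+(ad-1)e^{ad}}{a^2}=\int_0^dye^{ay}\,dy\le\sum_{i=1}^die^{ai}\le\sum_{i\ge1}ie^{-ai}\le\frac1{a^2}.
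\]
Hence $ad\le1$, as required.

Stirling's formula and \eqref{coef} now give $\log F_z(S_n)=J(z)+\frac12\log\{z/(z-K_n)\}+O(1)$, with an absolute constant. The middle term changes by a bounded amount between $z=n$ and $z=n+i$.
\end{proof}

\begin{lemma}\label{chernoff}
Let $\kappa\in(0,1)$ and $0\le a_j\le\max(1,\lambda_j)$, and put $y=\sum_ja_j(1-e^{-\lambda_j})$. For every $y'\ge y$,
\[
\PP\Big(\Big|\sum_{j\in S_n}a_j-y\Big|\ge\kappa y'\Big)\le4e^{-c\kappa^2y'}.
\]
With $y_0=\sum_j(\lambda_j-1+e^{-\lambda_j})$, we also have $\PP\{n-K_n\le(1-\kappa)y_0\}\le2e^{-c\kappa^2y_0}$.
\end{lemma}

\begin{proof}
Both statistics are nondecreasing as draws are added, and a Poisson variable with mean $n$ has median $n$. Each one-sided probability is therefore at most twice its value when the counts $\nu_j$ are independent Poisson variables with means $\lambda_j$. The statistics are then sums of independent terms $\xi=a\mathbf 1\{\nu>0\}$ and $\xi=(\nu-1)_+$, respectively. By Chernoff's bound it suffices to show that
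\[
\log\EE e^{\theta(\xi-\EE\xi)}\le C\theta^2\EE\xi\qquad\text{for }|\theta|\le1/4,
\]
and only for $\theta\le0$ in the second case.

Let $\lambda\le1$. In the first case $0\le\xi\le1$, and the bound is standard. In the second case use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with $\EE\xi^2\le\lambda^2\le3\EE\xi$.

Let $\lambda>1$. In the first case write $\xi=a-a\mathbf 1\{\nu=0\}$. For $|\theta|\le1/2$ the left side is at most $e^{-\lambda}\theta^2a^2e^{|\theta|a}/2\le C\theta^2a$, while $\EE\xi\ge a/2$. In the second case write $\xi=\nu-\mathbf 1\{\nu>0\}$. The Cauchy--Schwarz inequality bounds the left side by $C\theta^2\lambda$, while $\EE\xi\ge\lambda/e$.
\end{proof}

\end{document}
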